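# Model checking for heterogeneous treatment effects by nested matching: the root-n threshold and optimal rates below it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can check that a conditional average treatment effect depends on only $p$ of $d$ covariates. Zhou, Guo and Zhu obtained root-$n$ local power with a parametric propensity score and a smooth covariate density. Let the propensity score, the control regression and the reduced effect have Hölder smoothness $\alpha$, $\beta$ and $\gamma$, with no smoothness imposed on the covariate distribution. We prove that root-$n$ detection is possible if and only if $\alpha+\beta\ge d/2$ and $\gamma\ge p/2$. When both inequalities are strict, our test has a weighted chi-square null approximation and a uniformly valid wild bootstrap. At every smoothness level, no test uniformly detects alternatives of smaller order than $n^{-1/r}$, where
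$$r=\max\Big\{2,\ \frac{2+A}{2},\ \frac{2+B}{2},\ \frac{2+2A+B}{4}\Big\},\qquad A=\frac{d}{\alpha+\beta},\quad B=\frac p\gamma .$$
Our test attains this rate in a range that includes an unrestricted propensity score with any $\beta,\gamma\in(0,1]$. The last term shows that confounding and the unknown reduced effect together can cost polynomially more than either does alone.

## 1 Introduction

This paper concerns a dimension reduction hypothesis for treatment effects. Let $D\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(D)$. The covariates are $W=(X,Z)\in\mathbb R^p\times\mathbb R^q$, where $p,q\ge1$ are fixed and $d=p+q$. Write
$$\pi(W)=E(D\mid W),\qquad \mu(W)=E\{Y(0)\mid W\},\qquad \tau(W)=E\{Y(1)-Y(0)\mid W\}.$$
Two standard conditions identify $\tau$. Throughout, $L$ is a fixed constant.

- **Assumption 1 (Unconfoundedness):** $(Y(0),Y(1))\perp D\mid W$.
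- **Assumption 2 (Common support):** $1/L\le\pi(W)\le1-1/L$.

All of $W$ may be needed to remove confounding even when only $X$ modifies the effect. The null hypothesis and its local alternatives are
$$H_0:\ \tau(W)=g(X),\qquad\qquad H_{1n}:\ \tau(W)=g(X)+a_nH(W),\tag{1}$$
with $g$ and $H$ unknown.

Zhou, Guo and Zhu (2020) proposed a pairwise distance statistic for (1) and derived its limits under $H_0$ and for $a_n=n^{-1/2}$. They require a correct parametric model for $\pi$ and more than $p$ derivatives of the density of $X$. Their proof also uses a bias expansion of order greater than $p$ for the estimator of $g$. Their critical values come from a bootstrap whose validity is not proved.

Later work admits nonparametric nuisance estimates. Lu and Song (2026) and Lapenta et al. (2026) test effect homogeneity. Escanciano (2026) treats general conditional moment restrictions, including constant effects and significance in regression. Morzywolek et al. (2025) test zero importance of effect modifiers through a kernel embedding, and Owusu (2026) studies nulls of the form (1) with kernel estimators. For ordinary regression, see also Lundborg et al. (2024) and Song and Yuan (2026).

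The usual condition behind orthogonal tests is that products of estimation errors are $o(n^{-1/2})$. For rate-optimal estimators of an $\alpha$-smooth $\pi$ and a $\beta$-smooth $\mu$, this means $\alpha\beta>d^2/4$. Orthogonalizing with respect to $g$ further involves estimating conditional expectations given $X$. Such conditions are sufficient, but they do not say when root-$n$ detection is possible or what replaces it otherwise.

We address both questions. Suppose that $g$ is $\gamma$-smooth, and put
$$A=\frac d{\alpha+\beta},\qquad B=\frac p\gamma,\qquad r=\max\Big\{2,\ \frac{2+A}{2},\ \frac{2+B}{2},\ \frac{2+2A+B}{4}\Big\}.\tag{2}$$
We prove that $n^{-1/r}$ is always a lower bound on the detection rate, and we construct a test that attains it under the conditions of Corollary 1. Two cases illustrate the results.

- **Example 1 (Root-$n$ detection).** If $\alpha+\beta>d/2$ and $\gamma>p/2$, the test has exact asymptotic size and root-$n$ power. The covariates may be discrete, continuous or singular. Taking $\beta=0$ covers smooth parametric propensity scores with no smoothness of $\mu$, and the parametric form need not be known. Neither threshold can be lowered.
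- **Example 2 (Compounding).** Let $\pi$ be unrestricted, let $\mu$ and $g$ be Lipschitz, and let $p\ge3$. If $g$ were very smooth, the optimal rate would be $n^{-2/(d+2)}$. In a randomized trial it would be $n^{-2/(p+2)}$. The actual optimal rate is $n^{-4/(2d+p+2)}$, which is polynomially slower than both.

The threshold $\alpha+\beta=d/2$ and exponents of the form $(2+A)/2$ are familiar from functional estimation (Robins et al., 2008, 2009). Minimax rates for estimating $\tau$ are given by Kennedy et al. (2024) and Hou and Li (2026). To our knowledge, the fourth regime in (2) is new, as is the necessary and sufficient condition for (1).

Several tools come from this literature. Matching at distances below $n^{-1/d}$ appears in Robins et al. (2008), and Newey and Robins (2018) use separate observations for two nuisance functions. Aronow and Lopatto (2026) and Hou and Li (2026) cancel local polynomials without estimating a density. Our lower bound uses random signs as in Robins et al. (2009), and a support with gaps as in Kennedy et al. (2024). Density-weighted moment matching, reweighting a prior by the total mass of its density, and factorization over components of the design are used by Aronow and Lopatto (2026). What we add is the nesting of two matching steps, and a pair of priors showing that both steps are unavoidable.

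Section 2 constructs the test. Section 3 gives its null behavior, its power and the lower bound. Section 4 concludes, and the Appendix contains all proofs.

## 2 The test statistic construction

Fix $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and $\gamma>0$. Let $k_t$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $t$, with $k_0=0$. Let $m\ge1$ be the corresponding dimension on $\mathbb R^p$ for degree less than $\gamma$. In the *paired case* $\alpha+\beta\le\min(1,\gamma)$, set $k=1$. Otherwise set $k=k_\alpha+k_\beta$.

Choose $M\le N\le n$ with $M\to\infty$, and define side lengths $h$ and $\ell$ by
$$N=n(nh^d)^k,\qquad M=N(N\ell^p)^m.\tag{3}$$
The numbers $N$ and $M$ describe how many matches the two steps produce. For root-$n$ detection we take $M=N=n$, so that $h=n^{-1/d}$ and $\ell=n^{-1/p}$.

A *cell* is a cube of the grid of side $h$ in $\mathbb R^d$. A *column* is the product of a cube of the grid of side $\ell$ in $\mathbb R^p$ with $\mathbb R^q$. To simplify the analysis, draw $n'\sim\mathrm{Poisson}(n/2)$ and use only the first $n'$ observations. On the exponentially unlikely event $n'>n$, form no matches and accept.

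**Step 1: matching on $W$.** Within each cell, cut the observations in sample order into groups of $k+1$, discarding the remainder. Call each group a *unit*, label its members $0,\dots,k$, and call $W_0$ its *anchor*.

In the paired case, every unit is called admissible, and we put
$$R=(D_0-D_1)(Y_0-Y_1),\qquad V=(D_0-D_1)^2 .$$
Otherwise, a unit is admissible if there are $u_1,\dots,u_k\in[-1,1]$ such that
$$\sum_{1\le j\le k_\alpha}u_j\phi(W_j)=\phi(W_0),\qquad \sum_{j>k_\alpha}u_j\tilde\phi(W_j)=\tilde\phi(W_0)$$
for all polynomials $\phi$ and $\tilde\phi$ of degrees less than $\alpha$ and $\beta$, respectively. Take such weights of least Euclidean norm, and set
$$\hat\pi=\sum_{1\le j\le k_\alpha}u_jD_j,\qquad \hat\mu=\sum_{j>k_\alpha}u_jY_j,\qquad I=\prod_{j>k_\alpha}(1-D_j),$$
$$R=I(D_0-\hat\pi)(Y_0-\hat\mu),\qquad V=I(D_0-\hat\pi)D_0 .$$
Empty sums are zero and empty products are one. In either case, the ratio of the conditional means of $R$ and $V$ is close to $\tau(W_0)$.

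**Step 2: matching the units on $X$.** Put the units anchored in each column in uniformly random order and cut them into groups of $m+1$, discarding the remainder. A group whose units are all admissible is a *block*.

Let block $b$ have anchors $W_{bs}=(X_{bs},Z_{bs})$ and statistics $(R_{bs},V_{bs})$, $0\le s\le m$. Choose a unit vector $(c_{bs})_s$, as a fixed measurable function of $(X_{bs})_s$, such that the contrast
$$[\phi]_b=\sum_{s=0}^m c_{bs}\phi(W_{bs})$$
vanishes for every polynomial in $x$ of degree less than $\gamma$. Such a vector exists by counting dimensions. Define
$$S_b=\sum_{s=0}^m c_{bs}R_{bs}\prod_{t\ne s}V_{bt}.\tag{4}$$
The product gives all $m+1$ treatment effects the same unknown weight, so $g$ cancels without that weight being estimated. In Example 2, a nonzero $S_b$ is proportional to the difference between two treated-minus-control differences taken at nearly the same $X$.

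**Step 3: aggregation.** We use the kernel $\mathcal B(w,w')=(1+\|w-w'\|^2)^{-1/2}$ of Zhou et al. (2020), and set
$$T_n=\frac1M\sum_{b,b'}S_bS_{b'}\sum_{s,t}c_{bs}c_{b't}\,\mathcal B(W_{bs},W_{b't}).\tag{5}$$
Let $T_n^*$ be (5) with $S_b$ replaced by $\zeta_bS_b$, where the $\zeta_b$ are independent standard normal variables. At level $\varsigma\in(0,1)$, the *bootstrap test* rejects if $T_n$ exceeds the $(1-\varsigma)$-quantile of $T_n^*$ given the data and the blocks.

**Remark 1.** When $k=m=1$, Step 2 must find its matches among only about $n^2h^d$ pairs, so $M=n^4h^{2d}\ell^p$. Equating the two biases $h^{\alpha+\beta}$ and $\ell^\gamma$ with $M^{-1/2}$ gives the fourth term in (2). One might hope to do better by learning $g$ from the unmatched observations, since a column can contain very many of them. Theorem 3 shows that this cannot improve the rate.

## 3 Asymptotic properties

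For $t>0$, let $\mathcal H^t$ consist of the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, with those of the highest order Hölder of exponent $t-\lceil t\rceil+1$ and constant $L$. Let $\mathcal H^0$ consist of all measurable functions bounded by $L$. We use the following further assumptions.

- **Assumption 3 (Sampling and moments):** The observations are i.i.d., $E\|W\|^2\le L$, $E(Y^4\mid W,D)\le L$ and $\operatorname{Var}(Y\mid W,D)\ge1/L$.
- **Assumption 4 (Smoothness):** $\pi\in\mathcal H^\alpha$, $\mu\in\mathcal H^\beta$, and $\tau(W)=g(X)+a_nH(W)$ with $g\in\mathcal H^\gamma$ and $0\le a_n\le1$.
- **Assumption 5 (Direction):** $H$ is a fixed uniformly continuous function with $|H|\le1$, and $E\operatorname{Var}\{H(W)\mid X\}\ge1/L$.
- **Assumption 6 (Bounded densities):** $W$ and $X$ have Lebesgue densities bounded by $L$.

The test uses neither $H$ nor $L$. Under $H_0$, Assumption 5 only prevents $Z$ from being nearly a function of $X$.

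**Lemmas 1–2 and Theorems 1–2 require Assumptions 1–5, together with Assumption 6 if $M<n$.** Their conclusions are uniform: they hold along every sequence of laws satisfying these conditions. Positive constants $c$ and $C$ do not depend on $n$ or on the law. Let $\mathcal F$ be generated by the covariates, $n'$ and the random orders in Step 2.

**Lemma 1.** *Given $\mathcal F$, the $S_b$ are independent. For large $n$, there are $\mathcal F$-measurable $v_b\in[c,C]$ and a deterministic sequence $\epsilon_n\to0$ such that*
$$\big|E(S_b\mid\mathcal F)-a_nv_b[H]_b\big|\le C(h^{\alpha+\beta}+\ell^\gamma+a_n\epsilon_n),$$
$$\operatorname{Var}(S_b\mid\mathcal F)\ge c,\qquad E(S_b^4\mid\mathcal F)\le C.$$

**Lemma 2.** *(i) For every measurable $\phi$, $E\sum_b\sum_s\phi(W_{bs})^2\le CM\,E\phi(W)^2$. (ii) With probability tending to one, $\sum_b[H]_b^2\ge cM$.*

### 3.1 Asymptotic behavior under the null hypothesis

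Let $\mathcal K$ be the reproducing kernel Hilbert space of $\mathcal B$. Put
$$\Psi_b=\sum_sc_{bs}\mathcal B(W_{bs},\cdot),\qquad \Sigma_n=\frac1M\sum_b\operatorname{Var}(S_b\mid\mathcal F)\,\Psi_b\otimes\Psi_b,\qquad \eta_n=\sqrt M\,(h^{\alpha+\beta}+\ell^\gamma).$$
Given $\mathcal F$, let $G_n$ be centered Gaussian in $\mathcal K$ with covariance $\Sigma_n$. Then $\|G_n\|^2$ has the law of $\sum_j\lambda_{nj}\chi^2_j$, where $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$ are the eigenvalues of $\Sigma_n$ and the $\chi_j^2$ are independent with one degree of freedom.

**Theorem 1.** *Suppose that $H_0$ holds. If $\eta_n=O(1)$, then $T_n=O_P(1)$. If $\eta_n\to0$, then*
$$\sup_t\Big|P(T_n\le t\mid\mathcal F)-P\Big(\sum_j\lambda_{nj}\chi_j^2\le t\,\Big|\,\mathcal F\Big)\Big|\xrightarrow{P}0 .$$
*In that case the same approximation holds for the bootstrap law of $T_n^*$, and the rejection probability of the bootstrap test tends to $\varsigma$.*

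For $M=N=n$, the condition $\eta_n\to0$ is exactly $\alpha+\beta>d/2$ and $\gamma>p/2$.

### 3.2 Power study

Define the drift $\Delta_n=M^{-1}\sum_bv_b[H]_b\Psi_b$.

**Theorem 2.** *Both $\|\Delta_n\|$ and $1/\|\Delta_n\|$ are $O_P(1)$. Under $H_{1n}$ the following hold.*

1. *If $\eta_n=O(1)$ and $\sqrt M a_n\to\infty$, then $T_n/(Ma_n^2)=\|\Delta_n\|^2+o_P(1)$, and the power of the bootstrap test tends to one. This includes fixed alternatives.*
2. *If $\eta_n\to0$ and $a_n=t/\sqrt M$ for a fixed $t>0$, then the Kolmogorov distance between the conditional laws of $T_n$ and $\|G_n+t\Delta_n\|^2$ tends to zero in probability. The bootstrap law still approximates that of $\|G_n\|^2$.*

To compare the test with all others, let $\mathcal P(a)$ be the class of laws satisfying Assumptions 1–6 with $a_n=a$. Define
$$\mathfrak R_n(a)=\inf_\varphi\Big\{\sup_{\mathcal P(0)}E\varphi+\sup_{\mathcal P(a)}E(1-\varphi)\Big\},$$
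where $\varphi$ ranges over randomized tests based on $n$ observations. Write $\Phi_j(x,y)=\max\{x,(x+jy)/(j+1)\}$. The exponent in (2) and the exponent of our test are
$$r=\Phi_1\{\Phi_1(2,B),A\},\qquad \bar r=\Phi_k\{\Phi_m(2,B),A\}.\tag{6}$$

**Theorem 3.** *Let $0<a_n\le1$.*

1. *If $n^{1/\bar r}a_n\to\infty$, then $\mathfrak R_n(a_n)\to0$, and a test that rejects for large $T_n$ achieves this. When $\bar r=2$, Assumption 6 can be dropped.*
2. *Let $H$ equal $0$ on $[0,1]^d$ and $1$ on $[0,1]^p\times[2,3]^q$, and let $L$ exceed a constant depending only on $d,\alpha,\beta,\gamma$. If $n^{1/r}a_n\to0$, then $\mathfrak R_n(a_n)\to1$.*

In part 2, $H$ may be infinitely differentiable and known to the test. Call a rate $\rho_n$ *attainable* if $\mathfrak R_n(a_n)\to0$ for all $H$ and $L$ whenever $a_n/\rho_n\to\infty$.

**Corollary 1.** *Put $r_0=\max(2,1+B/2)$.*

1. *The rate $n^{-1/2}$ is attainable if and only if $\alpha+\beta\ge d/2$ and $\gamma\ge p/2$.*
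2. *Suppose that $\gamma\le1$ or $\gamma\ge p/2$, as is automatic for $p\le2$. Then $n^{-1/r}$ is the optimal rate under any one of the following conditions:*
   - *$\alpha+\beta\ge d/r_0$;*
   - *$\alpha+\beta\le\min(1,\gamma)$;*
   - *$\alpha\beta=0$ and $\alpha+\beta\le1$.*
3. *For $\gamma$ as in part 2, the optimal rate when $\pi\equiv1/2$ and $\mu\equiv0$ are known is $n^{-1/r_0}$. It remains attainable with unknown $\pi$ and $\mu$ if and only if $\alpha+\beta\ge d/r_0$.*

**Remark 2.** Our moment bounds are conditional, whereas those of Zhou et al. (2020) are unconditional, and they allow a square-integrable $H$. Outside the paired case, continuity of $H$ serves only to approximate it in $\mathcal K$ uniformly over covariate laws. If the law of $W$ is fixed, the proof of Proposition 1 then applies to any bounded measurable $H$, because $\mathcal K$ is dense in $L_2$.

## 4 Conclusion

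Nested matching gives root-$n$ power for (1) under the weakest possible Hölder conditions when the covariate distribution is unrestricted. Below the threshold, the two nuisance costs enter through the composition in (6), and all four regimes of (2) occur as exact rates.

Outside the ranges in Corollary 1(2), we have only shown that the optimal rate lies between $n^{-1/r}$ and $n^{-1/\bar r}$. The two-scale results of Aronow and Lopatto (2026) and Hou and Li (2026) suggest that further regimes arise there. Our lower bound uses rough densities that vanish on part of the space, so it does not apply to smooth designs. The test requires the smoothness indices as input. We have not optimized constants or studied finite-sample performance.

## Appendix

### A.1 Preliminary for the proofs

We use the following notation and standard facts.

1. $Q$ denotes a cell, $J$ a column, and $\widehat M$ the number of blocks. Lemma 2(i) gives $E\widehat M\le CM$. Also, $\|\Psi_b\|^2\le m+1$, and $\langle\Psi_b,\phi\rangle=[\phi]_b$ for $\phi\in\mathcal K$.
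2. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_iE\operatorname{Var}_iF\le\sum_iE(F-F_i)^2$ for a function $F$ of independent variables. Here $\operatorname{Var}_i$ is the variance in the $i$th variable, and $F_i$ is any function of the others. For a Poisson variable $\nu$, the Poincaré inequality can be written as $\operatorname{Var}\varphi(\nu)\le E[\nu\{\varphi(\nu)-\varphi(\nu-1)\}^2]$. See Boucheron et al. (2013, Chapter 3).
3. Since $\mathcal B$ is a scale mixture of nonconstant Gaussian kernels, $\mathcal K$ is uniformly dense in the continuous functions vanishing at infinity (Sriperumbudur et al., 2011).
4. The squared Hellinger distance $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$.

The theorems are deduced from five propositions, which are proved after the two lemmas.

### A.2 Proofs of the theorems

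**Proposition 1.** *Both $1/\|\Delta_n\|$ and $1/\lambda_{n1}$ are $O_P(1)$.*

**Proposition 2.** *For each $n$, let $\psi_b$ be finitely many fixed vectors in $\mathcal K$, and let $\varepsilon_b$ be independent centered real variables. Let $G$ be centered Gaussian with the covariance $\Sigma$ of $\sum_b\varepsilon_b\psi_b$. Suppose that $\operatorname{tr}\Sigma$ and $1/\|\Sigma\|_{\rm op}$ are bounded.*

*(a) If $\sum_bE|\varepsilon_b|^3\|\psi_b\|^3\to0$, $\|x\|$ is bounded and $\|x'-x\|\to0$, then the Kolmogorov distance between $\|\sum_b\varepsilon_b\psi_b+x'\|^2$ and $\|G+x\|^2$ tends to zero.*

*(b) Let $G'$ be centered Gaussian with finite-rank covariance $\Sigma'$. If $\|\Sigma'-\Sigma\|_{\rm HS}+|\operatorname{tr}(\Sigma'-\Sigma)|\to0$, then the Kolmogorov distance between $\|G'\|^2$ and $\|G\|^2$ tends to zero.*

**Proof of Theorems 1 and 2.** Put $\varepsilon_b=S_b-E(S_b\mid\mathcal F)$. By Lemma 1,
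$$T_n=\Big\|M^{-1/2}\sum_b\varepsilon_b\Psi_b+\sqrt Ma_n\Delta_n+e_n\Big\|^2,\qquad \|e_n\|\le C\frac{\widehat M}{M}\big(\eta_n+\sqrt Ma_n\epsilon_n\big),\tag{A.1}$$
where $e_n$ is $\mathcal F$-measurable. The first term inside the norm has bounded second moment, and $\|\Delta_n\|\le C\widehat M/M=O_P(1)$. This proves the bound $T_n=O_P(1)$ under $H_0$ and the expansion in Theorem 2(1).

Conditionally, $T_n^*$ is the squared norm of a centered Gaussian element with covariance $\widehat\Sigma_n=M^{-1}\sum_bS_b^2\Psi_b\otimes\Psi_b$. Its trace is $O_P(1)$, and hence so is the critical value. Proposition 1 now completes Theorem 2(1).

Suppose next that $\eta_n\to0$ and $\sqrt Ma_n=t\ge0$. The event $\{\widehat M\le C'M,\ \lambda_{n1}\ge1/C'\}$ has limiting probability arbitrarily close to one for large $C'$. On it, Proposition 2(a) applies conditionally to (A.1), because the sum of third moments is $O(M^{-1/2})$. This gives the approximations to the law of $T_n$.

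On the same event, $\max_b|E(S_b\mid\mathcal F)|\to0$. Conditional independence and the fourth moment bound therefore give
$$E\big[\|\widehat\Sigma_n-\Sigma_n\|_{\rm HS}^2+\{\operatorname{tr}(\widehat\Sigma_n-\Sigma_n)\}^2\,\big|\,\mathcal F\big]\to0,$$
and Proposition 2(b) gives the bootstrap approximation.

Finally, let $F_n$ be the conditional distribution function of $\|G_n\|^2$, which is continuous when $\lambda_{n1}>0$. Under $H_0$, $F_n(T_n)$ is asymptotically uniform, while $F_n$ at the critical value tends to $1-\varsigma$ in probability. The rejection probability therefore tends to $\varsigma$. $\square$

**Proof of Theorem 3(1).** Put $\rho=n^{-1/\bar r}$, $r_1=\Phi_m(2,B)$, $M=\rho^{-2}$ and $N=\rho^{-r_1}$. Then $M\le N\le n$, with equality throughout if $\bar r=2$. By (3) and (6),
$$h^{dk}=\rho^{(k+1)\bar r-r_1}\le\rho^{kA},\qquad \ell^{pm}=\rho^{(m+1)r_1-2}\le\rho^{mB}.$$
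Thus $h^{\alpha+\beta}\le\rho$, $\ell^\gamma\le\rho$ and $\eta_n\le2$. By Theorems 1 and 2, the test that rejects when $T_n>\sqrt Ma_n$ has both error probabilities tending to zero uniformly. $\square$

**Proof of Theorem 3(2).** We will choose an integer $K$ depending only on $A$ and $B$, and then a constant $\theta\in(0,1/4]$. Put $\rho=a_n/\theta$, so that $n\rho^r\to0$. In this proof, $h$ and $\ell$ are the smallest integer powers of $3$ with $h^{\alpha+\beta}\ge16\rho$ and $\ell^\gamma\ge\rho$. Hence
$$h^d\asymp\rho^A,\qquad \ell^p\asymp\rho^B .$$

Let $P_0$ be uniform on the set of points in $[0,1]^p\times([0,1]^q\cup[2,3]^q)$ with two properties: every coordinate lies in the middle third of its grid interval of length $h$, and every $x$-coordinate lies in the middle third of its grid interval of length $\ell$. At most two ternary digits of each coordinate are prescribed. Thus $P_0$ and its $X$-marginal have densities at most $9^d$. Moreover, $X$ and $Z$ are independent under $P_0$, and $H$ is constant on each cell that meets the support.

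Any values in $[-1,1]$ assigned to the cells can be extended from the support by disjoint smooth bumps that equal one on the middle thirds. The extension is bounded by one and has $t$-Hölder norm $O(h^{-t})$. The same holds for columns, with $\ell$ in place of $h$. We therefore specify functions only on the support.

Take $Y\in\{-1,1\}$, with potential outcomes independent of $D$ given $W$. Four times the conditional probability of $(D,Y)=(\delta,y)$ is
$$\mathcal L(w,\delta,y)=\big[1+(2\delta-1)\{2\pi(w)-1\}\big]\big[1+y\{\mu(w)+\delta\tau(w)\}\big].$$
All our choices will have bounded Hölder norms, $\pi\in[1/4,3/4]$ and $|\mu|+|\tau|\le1/2$ for large $n$. If the density of $W$ relative to $P_0$ lies in $[1/144,144]$, then $P(H=1\mid X)$ is bounded away from zero and one, and Assumptions 1–6 hold for large $L$.

**Proposition 3.** *For $e=0,1$, consider a random quadruple $(f_e,\pi,\mu,g)$, where $1/2\le f_e\le6$ and $(\pi,\mu,g)$ is as above with $\tau=g+ea_nH$. Define a law on $(\{0,1\}\times\{-1,1\})^n$ by*
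$$\mathsf P_e(\boldsymbol\delta,\mathbf y\mid\mathbf w)\propto E_e\prod_{i=1}^nf_e(w_i)\mathcal L(w_i,\delta_i,y_i).\tag{A.2}$$
*Then $1-\mathfrak R_n(a_n)\le\sup E\,\mathrm{TV}\{\mathsf P_0(\cdot\mid\mathbf W),\mathsf P_1(\cdot\mid\mathbf W)\}$. The supremum is over i.i.d. designs whose density relative to $P_0$ lies in $[1/144,144]$.*

Under any of these designs, each cell has probability $O(h^d)$ and each column has probability $O(\ell^p)$.

The next construction hides the effect at an observation that is alone in its cell. Give each cell independent uniform signs $\sigma_Q,\sigma_Q',\sigma_Q''$. Put $s_1=h^\alpha/4$ and $s_2=\rho/s_1$, so that $\rho\le s_2\le h^\beta/4$. For a function $t$ with $|t|\le1/2$, set, on $Q$,
$$2\pi-1=s_1\sigma_Q,\qquad \mu=s_2\sigma_Q'+\rho\sigma_Q'',\qquad \tau=\rho t,\qquad f^\circ=1-\tfrac12t\,(\sigma_Q\sigma_Q'+\sigma_Q'').\tag{A.3}$$

**Proposition 4.** *(a) The average of $f^\circ(w)\mathcal L(w,\delta,y)$ over the signs is one.*

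*(b) Under both hypotheses, use (A.3) and $f_e=f'f^\circ$. Here $(t,f')$ is independent of the signs, $1\le f'\le4$, and the law of $(t,f')$ may depend on $e$. Then the two laws (A.2), formed for any set of at most $K$ points, have squared Hellinger distance $O(\rho^2)$.*

Write $\vartheta=e\theta H$, so that $\tau=g+\rho\vartheta$. There are four cases. In the first three, take $\theta=1/4$.

*Case 1: $r=2$.* Take $f_e=1$, $\pi=1/2$ and $\mu=g=0$. The squared Hellinger distance is $O(na_n^2)\to0$.

*Case 2: $r=(2+B)/2>2$.* Take $\pi=1/2$ and $\mu=0$. On column $J$, put $g=\rho\sigma_J$ and $f_e=1-\vartheta\sigma_J$, with independent uniform signs $\sigma_J$. Then (A.2) factors over columns. A column with one point contributes
$$E\big[(1-\vartheta\sigma_J)\{1+y\delta\rho(\sigma_J+\vartheta)\}\big]=1$$
under both hypotheses.

Since $B>r$, the quantity $n\ell^p$ is bounded by a negative power of $n$. For large $K$, the probability that some column has more than $K$ points is thus $O\{n(n\ell^p)^K\}\to0$. In a column with $2\le j\le K$ points, all probabilities are $4^{-j}\{1+O(\rho)\}$. The expected number of such columns is $O(n^2\ell^p)$, and $n^2\ell^p\rho^2\asymp(n\rho^r)^2\to0$. Proposition 3 gives the result.

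*Case 3: $r=(2+A)/2>2$.* Take $g=0$, and use (A.3) with $t=\vartheta$ and $f_e=f^\circ$. Now (A.2) factors over cells. Since $A>r$, with probability tending to one no cell has more than $K$ points, for large $K$. By Proposition 4, a cell with one point contributes nothing to the squared Hellinger distance, and each other occupied cell contributes $O(\rho^2)$. The expected total is $O(n^2h^d\rho^2)=O\{(n\rho^r)^2\}\to0$.

*Case 4: $r=(2+2A+B)/4$ strictly exceeds the other three terms in (2).* Then $B>2$ and $2A>2+B$. Equivalently, $A+B>2r$ and $A>r$. Hence, for some $c>0$ depending only on $A$ and $B$, and for large $n$,
$$nh^d\le n^{-c},\qquad n^2h^d\ell^p\le n^{-c}.\tag{A.4}$$
Call a cell *crowded* if it holds at least two sample points. Join two crowded cells if they have sample points in a common column. We will make every component of this graph that consists of a single cell exactly uninformative.

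*Size of the components.* By (A.4), there is a constant that bounds all cell counts with probability tending to one. Consider a connected set of $j$ crowded cells, with a rooted spanning tree. For each edge, select two sample points that witness it. In each nonroot cell, call the point linking it to its parent its entry point, and select at least one other point.

There are finitely many patterns for such a selection. We bound the expected number of occurrences of a pattern by placing its points in tree order. The first point contributes a factor $n$. An entry point contributes $O(n\ell^p)$. Every other point contributes $O(nh^d)=o(1)$, and each nonroot cell has such a point. The expected number is therefore $O\{n(n^2h^d\ell^p)^{j-1}\}$, which tends to zero for a large fixed $j$.

We can thus fix $K\ge2$ such that, with probability tending to one, every component holds at most $K$ points. We work on this event.

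*The priors.* Let $U$ be uniform on $[-1/4,1/4]$, and put $\nu_j=\int_1^2x^j\,dx$.

**Proposition 5.** *There are $\eta,\epsilon>0$ and $\theta\in(0,1/4]$, depending only on $K$, with the following properties. Here $\xi$ is uniform on $[-\epsilon,\epsilon]$, and $\psi$ ranges over polynomials of degree at most $2K$.*

*(a) For any $t_1,\dots,t_K\in[1-\eta,1+\eta]$, there is a probability density on $[1,2]$, depending continuously on these numbers, whose $j$th moment is $\nu_jt_j$ for $1\le j\le K$.*

*(b) There are a linear functional $\mathcal M$ and a continuous function $\kappa$ on $[-\epsilon,\epsilon]\times[-1/4,1/4]$, with $|\kappa-1|\le\eta$, such that*
$$E\kappa(\xi,u)=1,\qquad E\{\kappa(x,U)\psi(U)\}=\mathcal M\{\psi(\cdot+x)\}.$$

*(c) For $\vartheta\in\{0,\theta\}$, there is a continuous function $\tilde\kappa_\vartheta$ on $[-\epsilon,\epsilon]$, with $|\tilde\kappa_\vartheta-1|\le\eta$, such that $E\{\tilde\kappa_\vartheta(\xi)\psi(\xi+\vartheta)\}=E\psi(\xi)$.*

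Give each column an independent copy $U_J$ of $U$, and each cell an independent copy $\xi_Q$ of $\xi$. Let $\vartheta_Q$ be the value of $\vartheta$ on $Q$. Given these variables, use Proposition 5(a) to draw independent $\Gamma_Q,\Gamma_{QJ}\in[1,2]$ with conditional moments
$$E\Gamma_Q=\nu_1,\qquad E\Gamma_Q^j=\nu_j\tilde\kappa_{\vartheta_Q}(\xi_Q)\quad(2\le j\le K),$$
$$E\Gamma_{QJ}^j=\nu_j\kappa(\xi_Q,U_J)\quad(1\le j\le K).$$
On $Q\cap J$, use (A.3) with
$$t=U_J+\vartheta_Q,\qquad g=\rho U_J,\qquad f_e=\Gamma_Q\Gamma_{QJ}f^\circ\in[1/2,6].$$

*Factorization.* Given $(U_J)$, the variables of different cells are independent. Suppose that a cell holds $j$ points, $1\le j\le K$, of which $j_J\ge1$ lie in column $J$ for $J\in\mathcal J$. Given $(U_J)$, its factor in (A.2) is
$$\nu_j\Big(\prod_{J\in\mathcal J}\nu_{j_J}\Big)\,E_\xi\Big[\tilde\kappa_{\vartheta_Q}(\xi)^{\mathbf 1(j\ge2)}\prod_{J\in\mathcal J}\kappa(\xi,U_J)\Big]\ \mathcal G\big((U_J+\vartheta_Q)_{J\in\mathcal J}\big).\tag{A.5}$$
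Here $\mathcal G$ is the average over the signs of $\prod_if^\circ(w_i)\mathcal L(w_i,\delta_i,y_i)$, the product running over the points of the cell. It is a polynomial of total degree at most $2K$ in the values of $t$, and its coefficients do not depend on $e$.

If $j=1$, Propositions 4(a) and 5(b) show that (A.5) equals $\nu_1^2$, whatever $(U_J)$ is. The responses at such points are therefore uniform and independent of all other responses, under both hypotheses. Different components of crowded cells involve disjoint sets of variables $U_J$. The rest of (A.2) thus factors over the components.

Consider a component consisting of one cell. Define
$$\bar{\mathcal G}(x)=\mathcal M^{\otimes\mathcal J}\{\mathcal G(\cdot+x,\dots,\cdot+x)\},$$
a polynomial of degree at most $2K$. Integrate (A.5) over each $U_J$ by Proposition 5(b), and then use Proposition 5(c). Apart from the factors $\nu_j$ and $\nu_{j_J}$, the result is
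$$E\{\tilde\kappa_{\vartheta_Q}(\xi)\,\bar{\mathcal G}(\xi+\vartheta_Q)\}=E\bar{\mathcal G}(\xi).$$
This does not depend on $e$, so the component has the same law under both hypotheses.

Every other component contributes $O(\rho^2)$ to the squared Hellinger distance, by Proposition 4(b). Such a component contains two pairs of points, each pair within a cell, with one point of each pair in a common column. The expected number of these configurations is $O(n^4h^{2d}\ell^p)$. Since
$$n^4h^{2d}\ell^p\rho^2\asymp(n\rho^r)^4\to0,$$
Proposition 3 completes the proof. $\square$

**Proof of Corollary 1.** If $A,B\le2$, then $\bar r=2$, and otherwise $r>2$. This proves part 1.

Under the condition on $\gamma$ in part 2, either $m=1$ or $B\le2$, so $\Phi_m(2,B)=r_0$. The first listed condition gives $A\le r_0$, and the other two give $k=1$. In each case $\bar r=r$.

For part 3, the priors in Cases 1 and 2 have $\pi=1/2$ and $\mu=0$, which gives the lower bound when these functions are known. Part 2 with large $\alpha$ gives the matching upper bound. Finally, $\bar r=r_0$ if $A\le r_0$, while $r>r_0$ if $A>r_0$. $\square$

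### A.3 Proofs of the lemmas

**Proof of Lemma 1.** All expectations are conditional on $\mathcal F$. Units use disjoint observations, so they are independent. Within a unit, write $\pi_j=\pi(W_j)$, and similarly $\mu_j$ and $\tau_j$.

Outside the paired case, put $\bar\pi=\sum_{1\le j\le k_\alpha}u_j\pi_j$ and $\bar\mu=\sum_{j>k_\alpha}u_j\mu_j$. Then
$$EV=(EI)\pi_0(1-\bar\pi),\qquad ER-\tau_0EV=(EI)(\pi_0-\bar\pi)(\mu_0-\bar\mu).$$
Taylor's theorem and admissibility give $\pi_0-\bar\pi=O(h^\alpha)$ and $\mu_0-\bar\mu=O(h^\beta)$. Overlap gives $EV\ge c$ for large $n$. This includes $\alpha=0$, where $\bar\pi=0$.

In the paired case, $EV=\pi_0(1-\pi_1)+\pi_1(1-\pi_0)\ge c$, and
$$ER-\tau_0EV=(\pi_0-\pi_1)(\mu_0-\mu_1)+\pi_1(1-\pi_0)(\tau_1-\tau_0)=O(h^{\alpha+\beta}+a_n\epsilon_n),$$
where $\epsilon_n$ is the modulus of continuity of $H$ at $\sqrt d\,h$.

Set $v_b=\prod_sEV_{bs}$. By (4), $ES_b=v_b[\tau]_b+O(h^{\alpha+\beta}+a_n\epsilon_n)$. Taylor's theorem gives $[g]_b=O(\ell^\gamma)$, which proves the bound on the mean. The fourth moment bound holds because $S_b$ is a combination of finitely many outcomes with bounded coefficients.

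For the variance, condition also on the treatments. Then $S_b$ is linear in independent outcomes. In both cases, the squared coefficient of $Y_0$ in $R$ is at least $V^2$. Keeping only the outcomes at the anchors gives
$$\operatorname{Var}S_b\ge L^{-1}\sum_sc_{bs}^2\prod_tEV_{bt}^2\ge v_b^2/L.\qquad\square$$

**Proof of Lemma 2.** Extend the sample so that $n'$ observations are always available. This can only increase the left side of (i), and it does not affect (ii). Let $P$ be the law of $W$, let $Q(w)$ be the cell containing $w$, and put
$$\Lambda(dw)=n\min\{1,nP(Q(w))\}^k\,P(dw).$$

*Moments of the anchors.* The cell counts $n_Q$ are independent Poisson variables, and cell $Q$ has $N_Q=\lfloor n_Q/(k+1)\rfloor$ units. Given the counts, all covariates in these units are independent with law $P(\cdot\mid Q)$.

For fixed $j$, the $j$th factorial moment of $N_Q$ is of order $\Lambda(Q)^j$. Indeed, their ratio is a positive continuous function of $nP(Q)$, with positive finite limits at zero and infinity. Consequently, for every $\psi\ge0$,
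$$E\sum\psi(w_1,\dots,w_j)\asymp\int\psi\,d\Lambda^j,\tag{A.6}$$
where the sum runs over the anchors of ordered $j$-tuples of distinct units.

*Proof of (i).* We have $\Lambda\le CNP$ and $\min\{1,\Lambda(J)\}^m\le CM/N$. Both bounds are trivial when $M=n$, and otherwise follow from Assumption 6 and (3). Let $N_J$ be the number of anchors in column $J$. Using (A.6) with $j=1$ and with $j=m+1$,
$$E\Big[\mathbf 1(N_J>m)\sum_{\text{anchors }w\in J}\phi(w)^2\Big]\le C\min\{1,\Lambda(J)\}^m\int_J\phi^2d\Lambda\le CM\int_J\phi^2dP .$$
Summing over $J$ proves (i). Taking $\phi=1$ also gives
$$E\sum_JN_J\mathbf 1(N_J>m)\le CM.\tag{A.7}$$

*Proof of (ii).* Put $F=\sum_b[H]_b^2$. By Chebyshev's inequality, it suffices to show that $\operatorname{Var}F\le CM$ and $EF\ge cM$.

Let $\omega(w)$ be the probability that a unit anchored at $w$ is admissible. Define the bounded function
$$\psi(w_0,\dots,w_m)=\Big\{\sum_sc_s(x_0,\dots,x_m)H(w_s)\Big\}^2\prod_s\omega(w_s).$$
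Let $F_J$ be its sum over ordered $(m+1)$-tuples of distinct units anchored in $J$. Given the anchors, units are admissible independently, so
$$\bar F:=E(F\mid\text{anchors})=\sum_{J:\,N_J>m}\Big\lfloor\frac{N_J}{m+1}\Big\rfloor\frac{F_J}{N_J(N_J-1)\cdots(N_J-m)}.$$

*The variance.* Given the anchors, the contributions of different columns are independent. Two groups within $J$ have contributions with covariance $O(1/N_J)$, because two independent uniform tuples are disjoint except with probability $O(1/N_J)$. By (A.7), $E\operatorname{Var}(F\mid\text{anchors})\le CM$.

Let $\bar F^{-i}$ be $\bar F$ with anchor $i$ removed. Removing an anchor from $J$ changes the average over tuples by $O(1/N_J)$ and the integer part by at most one. Hence $|\bar F-\bar F^{-i}|\le C\mathbf 1(N_J>m)$.

Fix all cells except $Q$. Given $n_Q$, the Efron–Stein inequality bounds the variance of $\bar F$ by the conditional mean of $\sum_{i\in Q}(\bar F-\bar F^{-i})^2$. Put $\varphi(n_Q)=E(\bar F\mid n_Q)$. The difference $\varphi(n_Q)-\varphi(n_Q-1)$ vanishes unless $n_Q=(k+1)N_Q$. In that case it equals $E(\bar F-\bar F^{-i}\mid n_Q)$ for each anchor $i$ in $Q$. The Poisson Poincaré inequality thus gives
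$$\operatorname{Var}\varphi(n_Q)\le(k+1)E\sum_{i\in Q}(\bar F-\bar F^{-i})^2.$$
Applying the Efron–Stein inequality over cells, and then (A.7), we obtain
$$\operatorname{Var}\bar F\le(k+2)E\sum_i(\bar F-\bar F^{-i})^2\le CM .$$

*The mean.* We have $\bar F\ge c\sum_{J:\,N_J>m}F_JN_J^{-m}$. By (A.6) with $j=m+1$ and $j=m+2$, $E(F_JN_J)\le C\{1+\Lambda(J)\}EF_J$. Jensen's inequality, under the law reweighted by $F_J$, now gives
$$EF\ge c\sum_J\{1+NP(J)\}^{-m}\int_{J^{m+1}}\psi\,d\Lambda^{m+1}.\tag{A.8}$$

We next show that $\omega$ is rarely small. In the paired case $\omega=1$. Otherwise $\omega$ is a product of at most two factors, one for each nonempty set of weights. Let $\omega'$ be one factor, let $j$ be the dimension of its polynomial space, and put $z=P(\omega'<\epsilon\mid Q)$.

Among any $j+1$ vectors in $\mathbb R^j$, one is a combination of the others with coefficients in $[-1,1]$: take the vector with the largest coefficient in a linear relation. Apply this to the evaluation vectors of $j+1$ independent points from $P(\cdot\mid Q)$, on the event that all of them lie in $\{\omega'<\epsilon\}$. By exchangeability, $z^{j+1}\le(j+1)\epsilon z$. Thus $z\le\{(j+1)\epsilon\}^{1/j}$.

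Consider the set
$$\mathcal E=\{w:\ \|w\|\le\varrho,\ P(Q(w))\ge\epsilon h^d,\ \omega(w)\ge\epsilon^2\}.$$
At most $C(\varrho+1)^dh^{-d}$ cells meet the ball of radius $\varrho$. Choosing first $\varrho$ large and then $\epsilon$ small, independently of $n$ and $P$, we obtain $P(\mathcal E^c)\le1/(8L)$. Since $nh^d\le1$, we have $\omega\,d\Lambda/dP\ge cN$ on $\mathcal E$.

Put
$$\bar p(x)=P(\mathcal E\mid X=x),\qquad \bar v(x)=\min_{|t|\le1}E\{(H-t)^2\mathbf 1_{\mathcal E}\mid X=x\}.$$
Then $\bar v\le\bar p$, and $\bar v/\bar p$ is the variance of $H$ given $X=x$ and $\mathcal E$ whenever $\bar p>0$. Assumption 5 gives $E\bar v(X)\ge1/L-4P(\mathcal E^c)\ge1/(2L)$. For independent $W_0,\dots,W_m$ with law $P$,
$$E\Big[\Big\{\sum_sc_sH(W_s)\Big\}^2\prod_s\mathbf 1_{\mathcal E}(W_s)\,\Big|\,X_0,\dots,X_m\Big]\ge\sum_sc_s^2\bar v(X_s)\prod_{t\ne s}\bar p(X_t)\ge\prod_s\bar v(X_s).$$
The integral in (A.8) is therefore at least $c(N\bar v_J)^{m+1}$, where $\bar v_J=\int_J\bar v\,dP$. At most $C\ell^{-p}$ columns have $\bar v_J>0$, and $N\le\ell^{-p}$. Hölder's inequality over these columns yields
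$$EF\ge cN^{m+1}\frac{(\sum_J\bar v_J)^{m+1}}{(C\ell^{-p}+N)^m}\ge cN^{m+1}\ell^{pm}=cM.\qquad\square$$

### A.4 Proofs of the propositions

**Proof of Proposition 1.** Fix a small $\epsilon>0$. Multiply $H$ by a continuous cutoff that equals one on a large ball, and approximate the product uniformly by some $\phi\in\mathcal K$. Since $E\|W\|^2\le L$, we can arrange that $E(H-\phi)^2\le\epsilon^2$, with $\phi$ depending only on $H$, $L$ and $\epsilon$.

By Lemma 2 and Markov's inequality, with probability at least $1-C\epsilon-o(1)$ we have both $F=\sum_b[H]_b^2\ge cM$ and $\sum_b[H-\phi]_b^2\le\epsilon M$. On this event, for small $\epsilon$,
$$M\langle\Delta_n,\phi\rangle=\sum_bv_b[H]_b[\phi]_b\ge cF-C\sqrt{\epsilon MF}\ge c'M .$$
Thus $\|\Delta_n\|\ge c'/\|\phi\|$, which proves the first claim. For the second, put $u=\Delta_n/\|\Delta_n\|$. The Cauchy–Schwarz inequality and the variance bound in Lemma 1 give
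$$\|\Delta_n\|^2=\Big(M^{-1}\sum_bv_b[H]_b\langle\Psi_b,u\rangle\Big)^2\le C(\widehat M/M)\lambda_{n1}.\qquad\square$$

**Proof of Proposition 2.** The laws of $\|G+x\|^2$ are tight. Conditioning on all principal components of $G$ except the first shows that they give mass $O(\sqrt\epsilon)$ to any interval of length $\epsilon$. Every subsequential limit is therefore continuous. By Pólya's theorem, it suffices to show that the other sequence has the same weak limit along each such subsequence.

For (a), let $\varphi$ be smooth with compact support. The first three derivatives of $y\mapsto\varphi(\|y\|^2)$ are bounded. Following Lindeberg, replace the $\varepsilon_b$ one at a time by normal variables with the same variances, and then replace $x'$ by $x$. Taylor's theorem bounds the total change in expectation by
$$C_\varphi\Big(\sum_bE|\varepsilon_b|^3\|\psi_b\|^3+\|x'-x\|\Big)\to0.$$

For (b), represent the two squared norms as $\sum_j\lambda_j\chi_j^2$ and $\sum_j\lambda_j'\chi_j^2$, with decreasing eigenvalues and the same $\chi_j^2$. Their difference has mean $\operatorname{tr}(\Sigma-\Sigma')$. By the Hoffman–Wielandt inequality, its variance is $2\sum_j(\lambda_j-\lambda_j')^2\le2\|\Sigma-\Sigma'\|_{\rm HS}^2$. Both tend to zero. $\square$

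**Proof of Proposition 3.** Draw the two quadruples independently, and put $\mathcal Z=\int f_0f_1\,dP_0$. Reweight their joint law by $\mathcal Z^n/E\mathcal Z^n$. Under both hypotheses, give $W$ the density $f_0f_1/\mathcal Z\in[1/144,144]$ relative to $P_0$. Under hypothesis $e$, generate $(D,Y)$ from quadruple $e$. This defines priors on $\mathcal P(0)$ and $\mathcal P(a_n)$.

The reweighting cancels the normalization, so the mixture density of the sample under hypothesis $e$ is
$$\frac{4^{-n}}{E\mathcal Z^n}\Big\{E_{1-e}\prod_if_{1-e}(w_i)\Big\}\Big\{E_e\prod_if_e(w_i)\mathcal L(w_i,\delta_i,y_i)\Big\}.$$
The marginal law of $\mathbf W$ is the same under both hypotheses, and it is a mixture of the stated i.i.d. designs. The conditional law of the responses is (A.2). The sum of the error probabilities of any test is at least one minus the total variation distance between the two mixtures, which proves the claim. $\square$

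**Proof of Proposition 4.** Averaging over the signs, and using $s_1s_2=\rho$, gives
$$E\mathcal L=1+y\delta\rho t,\qquad E(\sigma_Q\sigma_Q'\mathcal L)=(2\delta-1)y\rho,\qquad E(\sigma_Q''\mathcal L)=y\rho .$$
Hence $E(f^\circ\mathcal L)=1+y\delta\rho t-\tfrac12t\cdot2\delta y\rho=1$, which is (a).

For (b), consider $j\le K$ points. The probability in (A.2) is $4^{-j}$ times the mean of $\prod_i\mathcal L(w_i,\delta_i,y_i)$ under the prior reweighted by $\prod_if_e(w_i)$. It is at least $16^{-K}$. Put
$$\mathcal A=\prod_i\{1+(2\delta_i-1)s_1\sigma_{Q(w_i)}\},\qquad \mathcal A'=\prod_i\{1+y_is_2\sigma'_{Q(w_i)}\}.$$
Since $(\mathcal A-1)(\mathcal A'-1)=O(s_1s_2)=O(\rho)$,
$$\prod_i\mathcal L(w_i,\delta_i,y_i)=\mathcal A\mathcal A'+O(\rho)=\mathcal A+\mathcal A'-1+O(\rho).$$
The weight $\prod_if_e(w_i)$ is unchanged when $\sigma_Q$ and $\sigma_Q'$ are flipped together in any one cell. Under the reweighted prior, each of the vectors $(\sigma_Q)$ and $(\sigma_Q')$ is therefore still uniform. The means of $\mathcal A$ and $\mathcal A'$ thus do not depend on $e$. The two probabilities differ by $O(\rho)$ and are bounded below, which proves (b). $\square$

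**Proof of Proposition 5.** For (a), let $\phi_0,\dots,\phi_K$ be the polynomials of degree at most $K$ with $\int_1^2x^i\phi_j(x)\,dx=\mathbf 1(i=j)$. The function $1+\sum_{j=1}^K\nu_j(t_j-1)\phi_j$ has integral one and the required moments. It is positive on $[1,2]$ if $\eta$ is small. Fix such an $\eta$.

For (b), work in the finite-dimensional space of polynomials of degree at most $2K$. Let $\mathsf S_x\psi=\psi(\cdot+x)$ and $\bar{\mathsf S}=E\mathsf S_\xi$. As $\epsilon\to0$, these operators tend to the identity, uniformly over $|x|\le\epsilon$. In particular $\bar{\mathsf S}$ is invertible for small $\epsilon$. Define
$$\mathcal M\psi=E\{(\bar{\mathsf S}^{-1}\psi)(U)\}.$$
Let $\kappa(x,\cdot)$ be the polynomial that represents the functional $\mathcal M\mathsf S_x$ for the inner product $E\{\phi(U)\psi(U)\}$. This gives the second identity in (b). The functional $\mathcal M\bar{\mathsf S}$ is $\psi\mapsto E\psi(U)$, which is represented by the constant one. This gives the first identity. Finally, $\kappa\to1$ uniformly as $\epsilon\to0$, so we can fix $\epsilon$ with $|\kappa-1|\le\eta$.

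For (c), let $\tilde\kappa_\vartheta$ be the polynomial that represents $\psi\mapsto E\psi(\xi-\vartheta)$ for the inner product $E\{\phi(\xi)\psi(\xi)\}$. Applying this to $\psi(\cdot+\vartheta)$ gives the identity. The polynomial equals one at $\vartheta=0$ and is continuous in $\vartheta$, so the bound holds for small $\theta$. $\square$
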